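# A Short Derivation of the Second Law for Finite-State Maxwellian Ratchets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyd, Mandal, and Crutchfield showed that a finite-state ratchet, coupled to one heat bath and driven by a stationary symbol sequence, extracts no more average work per step than $k_BT\ln 2$ times the increase in the sequence's entropy rate. We give a shorter proof. For detailed-balanced Markov ratchets it consists of one sum, which runs the ratchet backward along its output, and one use of Jensen's inequality. It needs no H-theorem, no ratchet–tape joint entropy, and no mutual information. For ratchets assumed only to obey the Second Law with an ideal bath, as in the original derivation, two elementary entropy bounds and stationarity suffice. In both cases the ratchet may have memory and the input may have correlations of any range. Path reversal is a standard technique, and the saving comes from how the reversed path is started.

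*Keywords:* Maxwell's Demon, information ratchet, detailed balance, entropy rate, Second Law of Thermodynamics

## I. Introduction

A device that handles information can turn heat from a single bath into work, provided that it leaves disorder in its records. This lesson, due to Szilard and Landauer [1, 2], took an autonomous form in the model of Mandal and Jarzynski [3], where a small machine lifts a mass while rewriting a tape. Boyd, Mandal, and Crutchfield [4] established the limit on such a ratchet when it has finitely many states and a stationary, possibly correlated, input:

$$
\langle W\rangle\le k_BT\ln 2\,(h'_\mu-h_\mu). \tag{1}
$$

Here $\langle W\rangle$ is the average work per step, and $h_\mu$ and $h'_\mu$ are the entropy rates of the input and output. Equation (1) is now called the information processing Second Law. It was anticipated in Ref. [3], and Merhav proved a finite-time version for a device without internal states [5].

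Derivations of this law and its relatives take three routes: (i) postulating the Second Law for the whole system and decomposing the joint entropy of ratchet and tape [4]; (ii) obtaining that postulate from a fluctuation theorem and then using the same decomposition [6]; and (iii) applying the H-theorem, that is, the monotonicity of relative entropy, to each interaction [7–9]. A joint-entropy bound for finite tapes appears in Ref. [10]. The simplest complete proof we know is Merhav's recent one [9, Secs. 4.1–4.2], which takes the third route. All three routes first bound the work by an entropy change of ratchet and tape together. The ratchet must then be removed from that bound.

The following reaches the tape entropies directly. It uses Crooks's comparison of forward and reversed paths [11], with Seifert's observation that the reversed path may start from any distribution [12]. Our contribution is to start it from the actual output words and an independent, uniformly random ratchet state. For detailed-balanced ratchets this reduces the proof to a normalization and Jensen's inequality. Since the derivation in Ref. [4] postulates the Second Law instead of a dynamic, we also give a short argument from that postulate. Appendix A contains both proofs in full.

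## II. Finite-State Ratchets

We keep the setting and notation of Ref. [4]. A ratchet with a finite state set $\mathcal X$ exchanges energy with a work reservoir and with a bath at temperature $T$. It moves along a tape of symbols from a finite alphabet. At step $n$ it is in state $X_n$ and meets the input symbol $Y_n$. It leaves the output symbol $Y'_n$ in that cell and moves on in state $X_{n+1}$. The initial state $X_0$ may be correlated with the input in any way.

Blocks are written $Y_{a:b}=Y_a\ldots Y_{b-1}$. For a given $N$, let $P$ and $P'$ be the distributions of the words $Y_{0:N}$ and $Y'_{0:N}$. Their Shannon entropies are the averages

$$
\mathrm H[Y_{0:N}]=-\langle\log_2P(Y_{0:N})\rangle,\qquad
\mathrm H[Y'_{0:N}]=-\langle\log_2P'(Y'_{0:N})\rangle .
$$

If $W_N$ is the work extracted in the first $N$ steps, the rates in Eq. (1) are

$$
h_\mu=\lim_{N\to\infty}\frac{\mathrm H[Y_{0:N}]}{N},\qquad
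h'_\mu=\lim_{N\to\infty}\frac{\mathrm H[Y'_{0:N}]}{N},\qquad
\langle W\rangle=\lim_{N\to\infty}\frac{\langle W_N\rangle}{N}. \tag{2}
$$

The first limit exists for every stationary input. If either of the others fails to exist, we read it as an upper limit.

## III. Energetics and Premises

As in Ref. [4], a detached symbol has zero energy and a detached ratchet in state $x$ has a finite energy $E_x$. Work includes attaching to and detaching from symbols, as well as lifting the weight. If $Q_N$ is the heat released to the bath in $N$ steps, energy conservation reads

$$
W_N+Q_N=E_{X_0}-E_{X_N}. \tag{3}
$$

Any bound on work also needs a thermodynamic premise. Reference [4] uses one for its model and another for its general derivation, and we treat both.

*Detailed balance.* Given the whole input and all earlier steps, the interacting pair moves from $x\otimes y$ to $x'\otimes y'$ with probability $M_{x\otimes y\to x'\otimes y'}$. The heat $Q$ released in an allowed transition satisfies

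$$
M_{x\otimes y\to x'\otimes y'}\;e^{-Q/k_BT}=M_{x'\otimes y'\to x\otimes y}. \tag{4}
$$

This covers the energy schemes in Sec. III and App. B of Ref. [4]. (We follow the sign in that appendix. The exponent in Eq. (8) there is printed with the opposite sign.) It also covers the continuous-time ratchets of Refs. [3, 8, 9], since a rate matrix in detailed balance with given energies generates a transition matrix in detailed balance with the same energies.

*Second Law postulate.* Here no dynamic is specified. Following App. A of Ref. [4], one assumes that the total entropy of ratchet, tape, and bath does not decrease. The bath is ideal: it is uncorrelated with the rest, and its entropy grows by $\langle Q_N\rangle/T$. Since entropies of independent parts add, the postulate says that for every $N$:

$$
-\frac{\langle Q_N\rangle}{k_BT\ln2}\le
\limsup_{L\to\infty}\Big(\mathrm H[X_N,Y'_{0:N},Y_{N:L}]-\mathrm H[X_0,Y_{0:L}]\Big). \tag{5}
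$$

Reference [4] writes this difference with $L=\infty$, where both terms are typically infinite. We give it meaning by cutting the tape at a common length $L$.

Appendix A proves the main result: *for a finite-state ratchet obeying Eq. (3) and driven by a stationary input, either premise implies Eq. (1).*

The proof passes through a finite-time bound. Under detailed balance, for every $N$ and every input, stationary or not:

$$
-\frac{\langle Q_N\rangle}{k_BT\ln2}\le
\mathrm H[Y'_{0:N}]-\mathrm H[Y_{0:N}]+\log_2|\mathcal X|. \tag{6}
$$

Under the postulate, with stationary input, the same bound holds with $Nh_\mu$ in place of $\mathrm H[Y_{0:N}]$.

## IV. Reversal

The idea behind Eq. (6) is to run the same ratchet in the opposite direction. Write a word drawn from $P'$ on the tape, place the ratchet at its far end, and let it work back to cell $0$. By Eq. (4), the factor $e^{-Q_N/k_BT}$ converts the transition probabilities of a forward run into those of this backward run. For each of the $|\mathcal X|$ possible starting states, the backward runs have total probability one. As App. A shows, this gives

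$$
\left\langle e^{-Q_N/k_BT}\,\frac{P'(Y'_{0:N})}{P(Y_{0:N})}\right\rangle\le|\mathcal X|. \tag{7}
$$

Jensen's inequality turns Eq. (7) into Eq. (6).

Equation (6) is itself known, which allows a direct comparison. Merhav [9, Eqs. (4.1), (4.2), and (4.5)] reaches it in five steps:

1. Express the mean energy through entropy and relative entropy to the canonical distribution.
2. Invoke the H-theorem.
3. For each interaction, enlarge the state by all written and unread cells, and construct a stationary reference distribution on the enlarged space.
4. Telescope the resulting $N$ joint-entropy inequalities.
5. Remove the initial and final ratchet states with two further entropy inequalities.

The H-theorem in step 2 is itself proved by Jensen's inequality, so that step already contains the only convexity argument we use. Our single sum replaces all the rest. It introduces no equilibrium distribution and no relative entropy, and the only entropies it produces are the two in the conclusion. It also needs no energy function on the interacting states, because Eq. (4) concerns one transition at a time.

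The closest relatives of Eq. (7) are Seifert's integral fluctuation theorem [12], from which it can also be deduced, and Merhav's Kraft inequality for work [9, Lemmas 3 and D.7]. The latter comes from a fluctuation identity and makes the same allowance for memory. It weights all words equally and serves there to import converse theorems from universal coding. Weighting the words by $P$ and $P'$ is what delivers the entropy bound at once.

Under the postulate, the saving is of a different kind. Reference [4] expands the joint entropies in Eq. (5) exactly. It then shows, by a shielding argument and the input's excess entropy, that the mutual information between output and unread input is sublinear in $N$. That term enters with a favorable sign, however, and need not be estimated. The two inequalities of step 5, applied with the unread tape retained, replace the whole expansion.

## V. Individual Runs

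For detailed-balanced ratchets the short proof also controls fluctuations, since Eq. (7) bounds an exponential average. Suppose that the input and output are both stationary and ergodic. Appendix B shows that then, with probability one:

$$
\limsup_{N\to\infty}\frac{W_N}{N}\le k_BT\ln2\,(h'_\mu-h_\mu). \tag{8}
$$

Under these assumptions an eraser, for which $h'_\mu<h_\mu$, consumes work at a positive rate in almost every run.

## Conclusion

For a finite-state, detailed-balanced ratchet with stationary input, the information processing Second Law follows from the normalization of the backward run and the concavity of the logarithm. If the Second Law is postulated instead, it follows from elementary entropy bounds and stationarity. Neither argument has to track the correlations that the ratchet builds with its tape. The ratchet's memory adds only $\log_2|\mathcal X|$ bits to the bound, however long it runs.

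## Appendix A: Derivation of Eq. (1)

**From detailed balance.** Fix $N$. A history $\omega$ consists of ratchet states $x_0,\dots,x_N$, an input word $y=y_{0:N}$, and an output word $y'=y'_{0:N}$. Its probability is

$$
\Pr(x_0,y)\prod_{n=0}^{N-1}M_{x_n\otimes y_n\to x_{n+1}\otimes y'_n}.
$$

By Eq. (4), multiplying by $e^{-Q_N/k_BT}$ reverses every arrow in the product. Since $\Pr(x_0,y)\le P(y)$, we have

$$
\left\langle e^{-Q_N/k_BT}\,\frac{P'(Y'_{0:N})}{P(Y_{0:N})}\right\rangle
\le\sum_\omega P'(y')\prod_{n=0}^{N-1}M_{x_{n+1}\otimes y'_n\to x_n\otimes y_n}
=|\mathcal X|.
$$

The average involves only histories of positive probability, on which $P(y)$ and $P'(y')$ are positive. Extending the sum to all histories adds nonnegative terms.

To evaluate the sum, take the pairs $(x_0,y_0),\dots,(x_{N-1},y_{N-1})$ in that order. When its turn comes, each pair appears only as the destination of one factor $M$, which therefore sums to one. What remains is $\sum_{x_N,y'}P'(y')=|\mathcal X|$. This proves Eq. (7).

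Jensen's inequality, $\langle\log_2Z\rangle\le\log_2\langle Z\rangle$ for $Z>0$, now gives

$$
-\frac{\langle Q_N\rangle}{k_BT\ln2}-\mathrm H[Y'_{0:N}]+\mathrm H[Y_{0:N}]\le\log_2|\mathcal X|,
$$

which is Eq. (6).

**From the postulate.** A joint entropy is at most the sum of its parts' entropies and at least any one of them. Stationarity gives $\mathrm H[Y_{N:L}]=\mathrm H[Y_{0:L-N}]$. So, for $L>N$:

$$
\mathrm H[X_N,Y'_{0:N},Y_{N:L}]-\mathrm H[X_0,Y_{0:L}]
\le\log_2|\mathcal X|+\mathrm H[Y'_{0:N}]-\big(\mathrm H[Y_{0:L}]-\mathrm H[Y_{0:L-N}]\big).
$$

For a stationary process on a finite alphabet, the increment $\mathrm H[Y_{0:\ell+1}]-\mathrm H[Y_{0:\ell}]$ tends to $h_\mu$ as $\ell\to\infty$ [13, Thm. 4.2.1]. The term in parentheses is a sum of $N$ such increments, so it tends to $Nh_\mu$ as $L\to\infty$. Equation (5) therefore gives Eq. (6) with $Nh_\mu$ in place of $\mathrm H[Y_{0:N}]$.

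**Rates.** By Eq. (3), $\langle W_N\rangle$ differs from $-\langle Q_N\rangle$ by at most the constant $\max_xE_x-\min_xE_x$. Dividing either version of Eq. (6) by $N$ and letting $N\to\infty$ yields

$$
\langle W\rangle\le k_BT\ln2\,(h'_\mu-h_\mu).\qquad\blacksquare
$$

## Appendix B: Derivation of Eq. (8)

By Markov's inequality, the quantity averaged in Eq. (7) exceeds $N^2|\mathcal X|$ with probability at most $N^{-2}$. These probabilities are summable. By the Borel–Cantelli lemma, almost surely for all large $N$:

$$
-\frac{Q_N}{k_BT\ln2}\le\log_2P(Y_{0:N})-\log_2P'(Y'_{0:N})+\log_2\!\big(N^2|\mathcal X|\big).
$$

The Shannon–McMillan–Breiman theorem states that $-N^{-1}\log_2P(Y_{0:N})\to h_\mu$ almost surely for a stationary ergodic process on a finite alphabet [13, Thm. 16.8.1]. Dividing by $N$, applying the theorem to both input and output, and using Eq. (3) gives Eq. (8). $\blacksquare$

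## References

[1] L. Szilard, "Über die Entropieverminderung in einem thermodynamischen System bei Eingriffen intelligenter Wesen," Z. Phys. **53**, 840 (1929).

[2] R. Landauer, "Irreversibility and heat generation in the computing process," IBM J. Res. Dev. **5**, 183 (1961).

[3] D. Mandal and C. Jarzynski, "Work and information processing in a solvable model of Maxwell's demon," Proc. Natl. Acad. Sci. USA **109**, 11641 (2012); arXiv:1206.5553.

[4] A. B. Boyd, D. Mandal, and J. P. Crutchfield, "Identifying functional thermodynamics in autonomous Maxwellian ratchets," New J. Phys. **18**, 023049 (2016); arXiv:1507.01537.

[5] N. Merhav, "Sequence complexity and work extraction," J. Stat. Mech. P06037 (2015); arXiv:1503.07653.

[6] M. T. Semaan and J. P. Crutchfield, "First and second laws of information processing by nonequilibrium dynamical states," arXiv:2211.05849 (2022).

[7] A. Chapman and A. Miyake, "How an autonomous quantum Maxwell demon can harness correlated information," arXiv:1506.09207 (2015).

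[8] N. Merhav, "Relations between work and entropy production for general information-driven, finite-state engines," J. Stat. Mech. 023207 (2017); arXiv:1611.01965.

[9] N. Merhav, "Universal work extraction from individual sequences by finite-state information engines," arXiv:2611.33984 (2026).

[10] L. He, A. Pradana, J. W. Cheong, and L. Y. Chew, "Information processing second law for an information ratchet with finite tape," Phys. Rev. E **105**, 054131 (2022).

[11] G. E. Crooks, "Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems," J. Stat. Phys. **90**, 1481 (1998).

[12] U. Seifert, "Entropy production along a stochastic trajectory and an integral fluctuation theorem," Phys. Rev. Lett. **95**, 040602 (2005).

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).
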